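# Minimax jump estimation for count and continuous exponential family responses under a fixed, unknown, ordinary smooth measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the jump of a regression function when the predictor carries an independent, mean zero error whose distribution is unknown and does not shrink with the sample size. No symmetry, replicates or instruments are assumed. The response follows a known exponential family with sufficiently large support, such as the Poisson, gamma or normal family. The regression function has one jump, has smoothness $\alpha>1$ on either side, and is not a step function. The design density has smoothness $\gamma\ge\alpha$ on an interval, is positive inside it and vanishes at its ends. Under these conditions the model can be estimated consistently for every error distribution. If the error has bounded variance and is ordinary smooth of an unknown order $\beta$ in a given compact subset of $(1/2,\infty)$, the jump location can be estimated at the rate $n^{-(\gamma+1)/(2\gamma+2\beta+1)}$ and the jump size at the rate $n^{-\alpha/(2\alpha+2\beta+1)}$. Both rates are minimax, and the lower bounds hold for a known error distribution. The location rate does not involve $\alpha$ and approaches $n^{-1/2}$ for smooth designs. For a binary response, the same conditions identify neither the location nor the size.

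## 1. Introduction

Kang, Gong, Gao and Qiu (2015) studied the income at which an Australian tax surcharge induces people to buy private health insurance (PHI). The take-up rate should jump at that income, and the size of the jump measures the effect of the policy. The tax office had masked the incomes with random noise and kept the noise distribution secret. This led those authors to a model with an exponential family response, a jump at an unknown point, and a measurement error of unknown distribution. Their location estimator has error $O(h_n)$ for a bandwidth $h_n\to0$, provided that the standard deviation of the noise is also $O(h_n)$. Masking noise does not shrink when more records are released. It is therefore natural to ask whether the jump can be found when the error stays fixed, and how accurately.

For a known error distribution, regression estimation goes back to Fan and Truong (1993). Change points in deconvolution were treated by Neumann (1997) and by Goldenshluger, Tsybakov and Zeevi (2006). The latter obtained the minimax location rate $n^{-(\alpha+1)/(2\alpha+2\beta+1)}$ for one function of smoothness $\alpha$, observed in white noise after convolution with a known kernel of order $\beta>1/2$. For unknown errors, Hall and Simar (2002) studied change points under small-error asymptotics, and Kang et al. (2019) proposed a jump-preserving curve estimator. Pei and Shen (2017) studied identification in regression discontinuity designs with a known cutoff. Delaigle and Hall (2016) deconvolve an unknown error that is symmetric. The closest results without such side information concern regression with an additive, independent response error. Schennach and Hu (2013) proved identification in that model. Gassiat, Le Corff and Lehéricy (2022) did so under different conditions, and obtained logarithmic rates for multivariate density deconvolution with unknown noise. None of these papers gives a rate for a jump under a fixed error of unknown distribution.

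We show that the answer depends on the response family. Suppose that the family is Poisson, gamma, normal, or any other that is *rich* in the sense of Section 2, and that the regularity conditions of that section hold. Then a vanishing error is not needed for consistency. For ordinary smooth errors of unknown order $\beta>1/2$, the minimax rate for the jump location is
$$n^{-(\gamma+1)/(2\gamma+2\beta+1)},$$
where $\gamma$ is the smoothness of the *design density*. When $\gamma>\alpha$, this is faster than the known-kernel rate quoted above. For example, with a Laplace error and $\alpha=2$ that rate is $n^{-1/3}$, whereas an infinitely differentiable design permits $n^{-1/2+\epsilon}$ for every $\epsilon>0$ without knowledge of the error. For a binary response the improvement is impossible even when the error is known, and identification fails when it is unknown.

Section 2 describes the model and the estimator, and Section 3 states their properties. Section 4 treats binary responses, which is the case of the PHI data. Section 5 lists some limitations. All proofs are in the Appendix.

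## 2. Proposed methodology

### 2.1. The model

We observe $n$ independent copies $(W_i,Y_i)$ of a pair $(W,Y)$ with the following structure.

(i) Given $X=x$, the response $Y$ has density $p_{\theta(x)}$ with respect to a known measure $\nu$, where $p_\vartheta(y)=\exp\{y\vartheta-b(\vartheta)\}$. A known scale parameter is absorbed in this notation. The function $\theta$ takes values in a compact interval $\Theta$ in the interior of the natural parameter space.

(ii) $W=X+U$, where $U$ is independent of $(X,Y)$ and $\mathrm EU=0$. The characteristic function $\varphi$ of $U$ and the density $f_X$ of $X$ are unknown.

The regression function is $m=b'(\theta)$. It has a jump at $s$ of size $d=m(s+)-m(s-)$. We call the family **rich** if
$$\sum_{y\in\operatorname{supp}\nu}(1+|y|)^{-1}=\infty .$$
Every continuous family is rich, and so are the Poisson and negative binomial families.

Fix $1<\alpha\le\gamma$, a constant $L>2$, and a positive continuous function $\underline f$ on $(0,1)$. As usual, $C^\alpha$ consists of the functions whose derivative of order $\lceil\alpha\rceil-1$ is Hölder with the remaining exponent. Let $\mathcal F$ be the set of triples $\omega=(f_X,\theta,s)$ satisfying the following conditions.

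1. We have $s\in[1/L,1-1/L]$ and $|\theta(s+)-\theta(s-)|\ge1/L$. The two pieces of $\theta$ have $C^\alpha$ norm at most $L$ on $[0,s]$ and on $[s,1]$.
2. We have $\int_0^1|\theta'|\ge1/L$, the derivative being taken away from $s$. Thus $\theta$ is not a step function.
3. The function $f_X$ is a density on $[0,1]$ with $C^\gamma[0,1]$ norm at most $L$. It satisfies $f_X\ge\underline f$ and $f_X(0)=f_X(1)=0$.

Convergence in $\mathcal F$ means convergence of $s$, and $C^1$ convergence of $f_X$ and of the two pieces of $\theta$ after rescaling each to $[0,1]$. By the Arzelà–Ascoli theorem, $\mathcal F$ is a compact metric space.

For rates we use the class $\mathcal E_\beta$ of mean zero error distributions with
$$\mathrm EU^2\le L,\qquad L^{-1}\le(1+|t|)^\beta|\varphi(t)|\le L\quad(t\in\mathbb R).$$
The order $\beta$ is only known to lie in an interval $[\beta_0,\beta_1]$ with $\beta_0>1/2$. Skewed errors, such as centered gamma variables, are allowed.

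### 2.2. The idea

Let $\mathcal V$ be the space of functions $Q(\vartheta)=\mathrm E_\vartheta Q^\sharp(Y)$ on $\Theta$, with $Q^\sharp$ bounded and measurable. Let $Q_0$ correspond to $Q_0^\sharp(y)=2+\arctan y$. Then $Q_0>0$ and $Q_0'=\operatorname{Cov}_\vartheta(Y,Q_0^\sharp(Y))>0$.

Center the model at its jump by setting
$$f(x)=f_X(s+x),\quad \eta(x)=\theta(s+x),\quad a_Q=f\,Q(\eta),\quad \mu(\omega)=\int xf(x)\,dx ,$$
with $f=a_Q=0$ outside $[-s,1-s]$. Writing $\widehat u(t)=\int e^{itx}u(x)\,dx$, we have
$$\psi_Q(t):=\mathrm E\{Q^\sharp(Y)e^{itW}\}=\widehat a_Q(t)\,e^{its}\varphi(t),\qquad s=\mathrm EW-\mu(\omega).\tag{2.1}$$

Three observations motivate the estimator. First, the jump makes $\widehat a_{Q_0}(t)$ behave like a multiple of $1/t$. So $\psi_{Q_0}$ reveals the error at high frequencies, much as a test pattern reveals a point-spread function (Hall and Qiu, 2007).

Second, an incorrect deconvolution mixes different values of $\theta$ at the same $x$. In a rich family, such a mixture can be told apart from a member of the family.

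Third, $Q$ can be made very flat at the values of $\theta$ on both sides of the jump. Then $a_Q$ is locally almost $f(x)1\{x>0\}$, and the roughness of $\theta$ drops out. This device is related to higher-order orthogonal moments (Mackey, Syrgkanis and Zadik, 2018).

### 2.3. The estimator

Put $\tau=(\beta_0-1/2)/2$, and fix an integer $q\ge(2\alpha+2\beta_1+1)^2/(\alpha-1)$. For a period $\ell\in[8,9]$, regard $a_Q$ as a function on the circle $\mathbb T=\mathbb R/\ell\mathbb Z$, whose frequencies form $\Gamma=(2\pi/\ell)\mathbb Z$.

Let $\delta$ be the unit mass at $0$. Let $\mathcal A$ consist of the real measures $k=c\delta+\kappa$ with $\kappa\in L^2(\mathbb T)$, normed by
$$\|k\|_{\mathcal A}=|c|+\Big(\sum_{t\in\Gamma}|\widehat\kappa(t)|^2\Big)^{1/2}.$$
This norm dominates total variation and is submultiplicative under convolution.

For $0<r\le1$ and smooth test functions $v$ on $\mathbb T$, define
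$$|v|_r=\sum_{j=0}^q r^j\|v^{(j)}\|_2,\qquad \|e\|_{(r)}=\sup_{|v|_r\le1}|\langle e,v\rangle| .$$
Let $\|e\|^\circ_{(r)}$ be the same supremum restricted to $v$ supported in $[-r,r]$. Suppose that $e=(e_Q)$ depends linearly on $Q$ in a finite-dimensional space $V\subset\mathcal V$. Then these symbols denote the maximum over a fixed basis of $V$. For bandwidths $g\le h$, set
$$\mathcal N_r(e)=r^{1/2}\|e\|^\circ_{(r)}+r\|e\|_{(r)},\qquad
\mathcal N(e)=\frac{\mathcal N_g(e)}{g^{\alpha+1}}+\sum_{i\ge0:\,2^ih\le1}\frac{2^{i\tau}\mathcal N_{2^ih}(e)}{h^{\gamma+1}} .$$

The procedure uses two constants $t_0,M_0$ and a finite list of pairs $(\ell,V)$. They are chosen in Appendix A.5 and depend only on the response family, $\mathcal F$, $\beta_0$ and $\beta_1$. Let $\psi_Q^{(1)}$ and $\psi_Q^{(2)}$ be the empirical versions of $\psi_Q$ from the two halves of the sample.

- With $t_n=n^{1/(4\beta_1+4)}$, let $\beta_n$ be the point of $[\beta_0,\beta_1]$ nearest to $-1-\log|\psi^{(1)}_{Q_0}(t_n)|/\log t_n$. Put
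$$h=n^{-1/(2\gamma+2\beta_n+1)},\quad g=n^{-1/(2\alpha+2\beta_n+1)},\quad T=n^{1/(\alpha+2\beta_n+2)}.$$
- Define $\Lambda(t)=1$ for $|t|\le t_0$, and $\Lambda(t)=1/\{-it\,\psi^{(1)}_{Q_0}(t)\}$ for $t_0<|t|\le T$. Set $\Lambda(t)=0$ for larger $|t|$ or a zero denominator. For each pair $(\ell,V)$ and $Q\in V$, let $B_Q$ be the trigonometric polynomial with $\widehat B_Q=\Lambda\psi_Q^{(2)}$ on $\Gamma$.
- Minimize the sum, over the pairs, of $\mathcal N(\bar a-\lambda*B)$. The minimum is taken over one candidate $\bar\omega\in\mathcal F$, with functions $\bar a_Q$, and over one filter $\lambda$ per pair, with $\|\lambda\|_{\mathcal A}\le M_0$. Let $\omega_n$ be a measurable choice that comes within $1$ of the infimum.
- Put $\widehat s_n=n^{-1}\sum_iW_i-\mu(\omega_n)$, and let $\widehat d_n$ be the jump size of $\omega_n$.

## 3. Statistical properties

We begin with consistency. It covers normal and uniform errors as well as ordinary smooth ones.

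**Theorem 1.** *Assume that the family is rich. There is an $\mathcal F$-valued estimator that converges almost surely to $\omega$, for every $\omega\in\mathcal F$ and every error distribution. In particular, $s$, $d$, $\theta$ and $f_X$ are identified.*

This is in the spirit of the identification results cited in Section 1. The main result is the following.

**Theorem 2.** *Assume that the family is rich, $1<\alpha\le\gamma$ and $1/2<\beta_0\le\beta_1$. Then*
$$\widehat s_n-s=O_P\big(n^{-(\gamma+1)/(2\gamma+2\beta+1)}\big),\qquad
\widehat d_n-d=O_P\big(n^{-\alpha/(2\alpha+2\beta+1)}\big),$$
*uniformly over $\omega\in\mathcal F$, $\beta\in[\beta_0,\beta_1]$ and error distributions in $\mathcal E_\beta$.*

The bounds on $\omega_n$ in the proof use the error only through $|\varphi|$. Theorem 2 therefore remains true when the design interval is translated by an unknown amount.

**Corollary.** *The rates of Theorem 2 are also attainable, over the same classes, in the following two cases.*

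*(a) The response is normal with mean $\theta(X)$ and an unknown variance in $[1/L,L]$.*

*(b) The response is binomial, and the number of trials exceeds a constant depending on $\mathcal F$, $\beta_0$ and $\beta_1$.*

In the next two theorems, "$\mathcal F$ is large enough" means that $L$ exceeds a fixed constant and $\underline f$ lies below a fixed positive continuous function on $(0,1)$.

**Theorem 3.** *Let $\beta>1/2$ and let $\mathcal F$ be large enough. Suppose that $\varphi(t)=(1+t^2)^{-\beta/2}$ is known. For every nondegenerate exponential family there is $c>0$ such that, for all large $n$ and all estimators $\tilde s$ and $\tilde d$,*
$$\sup_{\mathcal F}\Pr\big(|\tilde s-s|\ge cn^{-(\gamma+1)/(2\gamma+2\beta+1)}\big)\ge\tfrac14,\qquad
\sup_{\mathcal F}\Pr\big(|\tilde d-d|\ge cn^{-\alpha/(2\alpha+2\beta+1)}\big)\ge\tfrac14 .$$

This error belongs to $\mathcal E_\beta$ for large $L$. Hence both rates in Theorem 2 are minimax.

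## 4. Binary responses and the PHI data

A mixture of Bernoulli distributions is again Bernoulli, so the second observation of Section 2.2 fails for binary data.

**Theorem 4.** *Let the response be Bernoulli, let $\beta>1/2$, and let $\mathcal F$ be large enough.*

*(i) There are two members of $\mathcal F$ with different $s$ and different $d$ which, combined with two error distributions in $\mathcal E_\beta$, give the same distribution of $(W,Y)$.*

*(ii) For the known error of Theorem 3, the first lower bound of that theorem holds with $\alpha$ in place of $\gamma$.*

Thus, when $\gamma>\alpha$, a Poisson response with an unknown error has a strictly faster minimax location rate than a binary response with this known error.

Kang et al. (2015) estimated the PHI jump at about AUD 55,575, above the statutory threshold of AUD 50,000. Theorem 4 does not contradict that finding. It shows that centered errors and Conditions 1–3 cannot by themselves justify such conclusions from binary data. Some further restriction, such as their small-error assumption, is required.

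## 5. Concluding remarks

The estimator shows what is statistically possible, but it is not yet a practical algorithm. Its list of pairs $(\ell,V)$ comes from a compactness argument, its criterion is not convex, and it uses the constants defining $\mathcal F$. We have not studied it numerically.

Condition 3 excludes design densities that jump at their endpoints, such as the uniform density. For normal and uniform measurement errors we prove consistency only. Multiple jumps, binomial responses with few trials, and unknown scale parameters outside the normal family are not treated.

## Appendix: Proofs

The family is rich until the proof of the Corollary. Constants $C$ may depend on the family, $\mathcal F$, $\beta_0$, $\beta_1$ and objects already fixed. They do not depend on $n$, $r$, $\omega$, $\bar\omega$, $k$ or the error distribution. Bars denote quantities belonging to $\bar\omega$. Fix an integer
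$$N\ge\max\{q,\ (\gamma+2)(2+1/\tau)\}.$$

### A.1. Preliminaries

Write $\eta_\pm=\theta(s\pm)$. Cut $\mathbb T$ at $0$, and extend $\eta$ linearly across the arc $[1-s,\ell-s]$, on which $f=0$. Then $\eta$ is a uniformly Lipschitz function from $[0,\ell]$ to $\Theta$, with $\eta(0)=\eta_+$ and $\eta(\ell)=\eta_-$. It depends continuously on $\omega$ in the supremum norm. Also $f$ is Lipschitz on $\mathbb T$, and $f(0)$ is bounded away from zero.

For smooth $Q$, the distributional derivative of $a_Q$ is $J_Q\delta+\dot a_Q$, where $\dot a_Q$ is bounded and
$$J_Q=f(0)\{Q(\eta_+)-Q(\eta_-)\},\qquad -it\,\widehat a_Q(t)=J_Q+\widehat{\dot a}_Q(t).\tag{A.1}$$
The map $\omega\mapsto\dot a_Q$ is continuous into $L^2[-1,1]$. Compactness and the Riemann–Lebesgue lemma give
$$\sup_{\omega\in\mathcal F}|\widehat{\dot a}_Q(t)|\to0\qquad(|t|\to\infty).\tag{A.2}$$

Put $(u\star v)(x)=\int u(y)v(y+x)\,dy$, so that $\langle k*u,v\rangle=\langle k,u\star v\rangle$. Integration by parts gives
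$$(a_Q\star v)'=a_Q\star v'=-J_Qv-\dot a_Q\star v .\tag{A.3}$$
Young's inequality gives
$$|u\star v|_r\le 2r^{1/2}\|u\|_2|v|_r\qquad\text{if }\operatorname{supp}v\subset[-r,r].\tag{A.4}$$

The first part of the next lemma is a form of the classical identifiability of mixtures (cf. Teicher, 1961), proved by a Müntz-type argument.

**Lemma 1.** *(i) $\mathcal V$ is dense in $C^j(\Theta)$ for every $j$.*

*(ii) There is a finite-dimensional $V_0\subset\mathcal V$ with the following property. Give each of the nodes $z=(z_1,\dots,z_4)\in\Theta^4$ multiplicity $N$, adding multiplicities when nodes coincide. Every smooth $G$ has a unique Hermite interpolant $H_zG\in V_0$. It depends smoothly on $z$, and its coefficients are bounded by $C\|G\|_{C^{4N}}$.*

*Proof.* (i) Let a continuous linear functional $\mathcal L$ on $C^j(\Theta)$ annihilate $\mathcal V$. The entire function $Z(y)=\mathcal L(e^{y\vartheta-b(\vartheta)})$ satisfies $|Z(y)|\le C(1+|y|)^je^{C|\operatorname{Re}y|}$. Taking compactly supported $Q^\sharp$ shows that $Z$ vanishes on $\operatorname{supp}\nu$.

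The function $Z(y)e^{-Cy}(2+y)^{-j}$ is bounded on $\operatorname{Re}y>-1$. Unless $Z\equiv0$, the Blaschke condition makes $\sum(1+y)^{-1}$ finite over its zeros $y\ge0$. The same holds for the negative zeros, by reflection. Richness therefore forces $Z\equiv0$. Differentiating at $0$ shows that $\mathcal L$ annihilates $e^{-b}$ times every polynomial, so $\mathcal L=0$.

(ii) Hermite interpolation amounts to matching the divided differences at the first $1,\dots,4N$ nodes, counted with multiplicity. By the Hermite–Genocchi formula, these are smooth in the nodes and bounded by $\|G\|_{C^{4N}}$. For $1,\vartheta,\dots,\vartheta^{4N-1}$ they form a bounded triangular matrix with unit diagonal. It stays uniformly invertible when the monomials are replaced by sufficiently close members of $\mathcal V$. ∎

Let $A$ be the countable set of atoms of the distribution of $\theta(X)$, and put $F=f\,1\{\eta\notin A\}$. The derivative of $\eta$ vanishes almost everywhere on each level set. Condition 2 therefore gives $\widehat F(0)>0$. Call $\ell$ **good for** $\omega$ if $\widehat F$ has no zero in $\Gamma$. Since $\widehat F$ is entire, all but countably many periods are good.

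**Lemma 2.** *Let $\ell$ be good for $\omega$.*

*(i) Let $\kappa\in L^2(\mathbb T)$. Suppose that for every $x\in(0,\ell)$, the image under $\eta$ of the signed measure $\kappa(x-y)f(y)\,dy$ has finite support. Then $\kappa=0$.*

*(ii) If $k\in\mathcal A$ and $\bar a_Q=k*a_Q$ for all $Q\in\mathcal V$, then $\bar\omega=\omega$.*

*Proof.* (i) The image measure has no atom outside $A$, so it gives zero mass to $\Theta\setminus A$. This says that $\kappa*F(x)=0$. Since $\ell$ is good, $\kappa=0$.

(ii) Write $k=c\delta+\kappa$. By continuity in $x$ and Lemma 1(i),
$$\int\kappa(x-y)f(y)Q(\eta(y))\,dy=\bar f(x)Q(\bar\eta(x))-cf(x)Q(\eta(x))$$
for all $x\in(0,\ell)$ and all continuous $Q$. Part (i) gives $\kappa=0$. Taking $Q=1$ gives $c=1$ and $\bar f=f$, and comparison of supports gives $\bar s=s$. Taking $Q=Q_0$ gives $\bar\theta=\theta$. ∎

### A.2. Proof of Theorem 1

We use the cross-relation of blind channel identification (Xu et al., 1995), in a contrast similar to that of Gassiat et al. (2022). Let $Q_1,Q_2,\dots$ be nonzero and dense in $\mathcal V$ for the supremum norm. Let $\psi_{Q,n}$ be the empirical version of $\psi_Q$. Minimize over $\bar\omega\in\mathcal F$, to within $1/n$, the contrast
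$$\sum_{j\ge1}\frac{2^{-j}}{\|Q_j^\sharp\|_\infty}\int_{-1}^1\big|\psi_{Q_j,n}\,\widehat{\bar f}-\psi_{1,n}\,\widehat{\bar a}_{Q_j}\big|\,dt .$$
Here the subscript $1$ denotes the constant function. By the strong law and bounded convergence, the contrast converges almost surely to its population version, uniformly in $\bar\omega$. That version is continuous and vanishes at $\omega$. By compactness, it suffices to show that it has no other zero.

Suppose that it vanishes at $\bar\omega$. Since $\varphi\ne0$ near $0$, (2.1) gives $\widehat a_Q\widehat{\bar f}=\widehat f\,\widehat{\bar a}_Q$ near $0$ for all $Q\in\mathcal V$. These functions are entire, so $\widehat a_Q\widehat{\bar a}_{Q_0}=\widehat a_{Q_0}\widehat{\bar a}_Q$ everywhere.

Because $\widehat a_{Q_0}(0)>0$, we can choose a good period for which $\widehat a_{Q_0}$ also has no zero in $\Gamma$. By (A.1) and (A.2), the ratio $\widehat k=\widehat{\bar a}_{Q_0}/\widehat a_{Q_0}$ on $\Gamma$ is a constant plus a square summable sequence. Thus $k\in\mathcal A$ and $\bar a_Q=k*a_Q$ for all $Q$. Lemma 2 gives $\bar\omega=\omega$. ∎

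### A.3. Stability of the residual filter

Fix $\omega^0\in\mathcal F$, a period that is good for $\omega^0$, and $M<\infty$. In this section and the next,
$$\|k\|_{\mathcal A}\le M,\qquad e_Q=\bar a_Q-k*a_Q .$$
We show that a small $e$ forces $k$ to be close to $\delta$. The letter $O$ denotes an open neighborhood of $\omega^0$. The space $V$ always contains $V_0$ and the constants. We shall shrink $O$ and enlarge $V$ finitely many times.

**Lemma 3.** *For each $O$ there are a neighborhood $O'\subset O$ of $\omega^0$, a space $V$ and $\epsilon_0>0$ such that $\omega\in O'$, $\bar\omega\in\mathcal F$ and $\|e\|_{(1)}\le\epsilon_0$ imply $\bar\omega\in O$.*

*Proof.* Otherwise there are $\omega_j\to\omega^0$, $\bar\omega_j\notin O$ and $k_j=c_j\delta+\kappa_j$ with $\|e_{Q_i}\|_{(1)}\le1/j$ for $i\le j$. Here $(Q_i)$ is the dense sequence of A.2. Along a subsequence, $\bar\omega_j\to\bar\omega\notin O$, $c_j$ converges, and $\kappa_j$ converges weakly. Passing to the limit in each Fourier coefficient gives $\bar a_Q=k*a^0_Q$ for all $Q\in\mathcal V$. This contradicts Lemma 2. ∎

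Consider finite sums $\Psi(x,\vartheta)=\sum_iu_i(x)G_i(\vartheta)$, with $u_i$ smooth on $[0,\ell]$ and $G_i$ smooth on $\Theta$. Call such a sum **off-graph** if each $G_i$ vanishes in a neighborhood of $\eta^0(\operatorname{supp}u_i)$. Let $\mathcal D$ be the space of off-graph sums with all $u_i\in C_c^\infty(0,\ell)$.

For any finite sum $\Phi$ of products that is compactly supported in $x\in(0,\ell)$, put
$$\mathcal T\Phi(x)=\int f(y)\,\Phi(y+x,\eta(y))\,dy .$$
Write $\mathcal T^0$ when $\omega=\omega^0$. By (A.3),
$$\|(\mathcal T\Phi)'\|_2\le C\sup_x\|\Phi(x,\cdot)\|_{C^1},\tag{A.5}$$
with $C$ depending only on $\mathcal F$.

At each $x\in[0,\ell]$, the value $\eta^0(x)$ differs from at least one of $\eta^0_+$ and $\eta^0_-$. Hence some smooth $G$ vanishes near $\eta^0(x)$ and has $J_G^0=1$. A partition of unity now gives an off-graph sum
$$\Psi_*=\sum_iu_iG_i,\qquad \sum_iu_i=1,\qquad J^0_{G_i}=1.\tag{A.6}$$

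**Lemma 4.** *The closure of $\mathcal T^0\mathcal D$ in the Sobolev space $H^1(\mathbb T)$ contains every $\chi\in H^1(\mathbb T)$ with $\chi(0)=0$.*

*Proof.* Take $\omega=\omega^0$ in this proof. By the Hahn–Banach theorem, it suffices to show that any $k_*\in H^{-1}(\mathbb T)$ annihilating $\mathcal T^0\mathcal D$ is a multiple of $\delta$.

Write $k_*$ as a constant plus the distributional derivative of some $K\in L^2(\mathbb T)$. For the terms of (A.6), the annihilation gives $u_i\,(k_**a_{G_i})=0$ almost everywhere. Summing over $i$ shows that
$$K+\sum_iu_i\,(\dot a_{G_i}*K)$$
is smooth on $[0,\ell]$.

Split each $\dot a_{G_i}$ into a trigonometric polynomial and a remainder $w_i$ of small $L^2$ norm. The polynomials contribute smooth terms. The operator $K\mapsto\sum_iu_i(w_i*K)$ has norm less than one on $L^2$. The same is true on $H^1[0,\ell]$, because there
$$(w_i*K)'=w_i*K'+\{K(0)-K(\ell)\}w_i .$$
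A Neumann series gives $K\in H^1[0,\ell]$. Therefore $k_*=c\delta+\kappa$ with $\kappa\in L^2$.

Let $x\in(0,\ell)$, and let a smooth $G$ vanish near $\eta(x)$. Both $k_**a_G$ and $a_G$ vanish near $x$, so $\kappa*a_G(x)=0$. The image measure in Lemma 2(i) is thus supported at $\eta(x)$, and $\kappa=0$. ∎

Off-graph functions cannot be estimated from the responses without bias. The next lemma replaces them by functions that can.

**Lemma 5.** *Let $\Psi$ be off-graph and $\epsilon>0$. There are $V$, with basis $(Q_i)$, and $O$, $r_0$, $C$ with the following property. For $\omega,\bar\omega\in O$ and $r\le r_0$, there is $\widetilde\Psi=\sum_ic_i(x)Q_i(\vartheta)$, with smooth $c_i$, such that:*

*(a) $\sup_x\|\widetilde\Psi(x,\cdot)-\Psi(x,\cdot)\|_{C^1}\le\epsilon$;*

*(b) $|c_i|\le C$, and $|c_i^{(j)}|\le Cr^{1-j}$ for $1\le j\le q$;*

*(c) $|\partial_x^j\widetilde\Psi(x,\vartheta)|\le Cr^{N-j}$ at $\vartheta=\eta(x)$ and at $\vartheta=\bar\eta(x)$, for $0\le j\le q$.*

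*If $\Psi\in\mathcal D$, the $c_i$ are supported in a fixed compact subset of $(0,\ell)$.*

*Proof.* It suffices to treat one product $u(x)G(\vartheta)$. Extend $\eta$ by constants beyond $[0,\ell]$ and mollify at scale $r$. This gives a $\Theta$-valued function $\eta_r$ with $|\eta_r-\eta|\le Cr$ and $|\eta_r^{(j)}|\le Cr^{1-j}$ for $j\ge1$. Define $\bar\eta_r$ in the same way.

Choose $G_1\in\mathcal V$ close to $G$ in $C^{4N}$, and put
$$R(z,\bar z;\cdot)=G_1-H_{(z,z,\bar z,\bar z)}G_1,\qquad
\widetilde\Psi(x,\vartheta)=u(x)R(\eta_r(x),\bar\eta_r(x);\vartheta).$$
For small $O$ and $r_0$, and $x\in\operatorname{supp}u$, the function $G$ vanishes near the nodes. Then $HG_1=H(G_1-G)$, and Lemma 1 gives (a). The chain rule gives (b).

The smooth function $R$ vanishes to order at least $N$ on $\vartheta=z$ and on $\vartheta=\bar z$. Its derivatives of order $i\le q$ are therefore $O(r^{N-i})$ at the points in (c). In a $j$th derivative with respect to $x$, these are multiplied by factors of order $r^{i-j}$. This proves (c). ∎

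For smooth $\chi$ on $\mathbb T$, define
$$[\chi]_r=|\chi(0)|+|\chi'|_r,\qquad \operatorname{jet}_r\chi=\sum_{j=0}^qr^j|\chi^{(j)}(0)| .$$
Let $\widetilde\Psi$ be as in Lemma 5, let $v\in C_c^\infty(0,\ell)$, and put $\Phi=v\widetilde\Psi$. Then
$$\langle k,\mathcal T\Phi\rangle=\int\bar f(x)\Phi(x,\bar\eta(x))\,dx-\sum_i\langle e_{Q_i},vc_i\rangle,\qquad
(\mathcal T\Phi)^{(j)}(0)=\int f(y)(\partial_x^j\Phi)(y,\eta(y))\,dy .$$
Properties (b) and (c) give
$$|\langle k,\mathcal T\Phi\rangle|\le C(\|e\|_{(r)}+r^N)|v|_r,\qquad \operatorname{jet}_r(\mathcal T\Phi)\le Cr^N|v|_r.\tag{A.7}$$

We measure the size of $k$ away from the origin by
$$S_r=\sup\{|\langle k,\chi\rangle|:\ \chi\in C_c^\infty(0,\ell),\ [\chi]_r\le1\}<\infty .$$
By density in $H^{q+1}$, this supremum also controls all smooth $\chi$ with $\operatorname{jet}_r\chi=0$.

For $1\le j\le q$, choose $\zeta_j\in C_c^\infty(-1,1)$ equal to $x^j/j!$ near $0$, with
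$$\int_0^1x^i\zeta_j'(x)\,dx=0\qquad(0\le i<\gamma).\tag{A.8}$$
The case $i=0$ is automatic, and the others are arranged by a modification on $(1/2,1)$. Put $\zeta_{j,r}(x)=r^{1/2}\zeta_j(x/r)$, so that $[\zeta_{j,r}]_r\le C$.

Sobolev's inequality gives $r^{j-1/2}|\chi^{(j)}(0)|\le C[\chi]_r$ for $1\le j\le q$. Every smooth $\chi$ can therefore be written as
$$\chi=\chi(0)+\sum_{j=1}^qr^{j-1/2}\chi^{(j)}(0)\zeta_{j,r}+\chi^\circ,\qquad \operatorname{jet}_r\chi^\circ=0,\quad[\chi^\circ]_r\le C[\chi]_r.\tag{A.9}$$
Since $k$ has total variation at most $M$, it follows that
$$|\langle k,\chi\rangle|\le C_0\big(S_r[\chi]_r+\operatorname{jet}_r\chi\big),\tag{A.10}$$
where $C_0$ does not depend on $V$ or $O$.

The following estimate is the core of the proof. Its remainder is $r^N$, however rough $\theta$ is within $\mathcal F$.

**Proposition 1.** *There are $V$, $O$, $r_0$ and $C$ such that $S_r\le C(\|e\|_{(r)}+r^N)$ for $\omega,\bar\omega\in O$ and $r\le r_0$.*

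*Proof.* Fix $\epsilon=1/(6C_0)$. Let $\chi\in C_c^\infty(0,\ell)$ with $[\chi]_r\le1$. We approximate $\chi$ by functions to which (A.7) applies.

*High frequencies.* Apply Lemma 5 to $\Psi_*$, obtaining $\widetilde\Psi_*=\sum_ic_iQ_i$. By (A.6), a small tolerance and a small $O$ ensure that
$$D(x):=f(0)\{\widetilde\Psi_*(x,\eta_+)-\widetilde\Psi_*(x,\eta_-)\}\ge\tfrac12\qquad\text{on }[0,\ell].$$
Put $v=-\chi'/D$ and $\chi_1=\chi-\mathcal T(v\widetilde\Psi_*)$. By (b), $|v|_r$ and $|vc_i|_r$ are bounded. By (A.3) and (A.7),
$$\chi_1'=\sum_i\dot a_{Q_i}\star(vc_i),\qquad |\chi_1(0)|\le Cr^N .$$

Let $\Pi$ be the projection on the frequencies $|t|\le t_1$. By (A.2), we can fix $t_1$ so that $|(I-\Pi)\chi_1'|_r\le\epsilon$ for all $\chi$, $r$, $\omega$ and $\bar\omega$ under consideration. Put $P=\Pi\chi_1-(\Pi\chi_1)(0)$. For small $r$,
$$[\chi_1-P]_r\le2\epsilon .$$
The trigonometric polynomial $P$ vanishes at $0$ and satisfies $\|P'\|_2\le C$. Hence $P=\sum_jb_jP_j$ with $\sum_j|b_j|\le C_1$. Here $(P_j)$ is a fixed basis of the trigonometric polynomials with these frequencies that vanish at $0$.

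*Low frequencies.* By Lemma 4, choose $\Phi_j\in\mathcal D$ with $\mathcal T^0\Phi_j$ close to $P_j$ in $H^1$. Replace $\Phi_j$ by $\widetilde\Phi_j$ from Lemma 5. The function $\mathcal T\Phi_j\in H^1$ depends continuously on $\omega$. By this fact, (a) and (A.5), we can arrange that
$$\|(\mathcal T\widetilde\Phi_j-P_j)'\|_2\le\epsilon/(2C_1).$$
For $1\le i\le q$, (A.3) and (b) give $r^i\|(\mathcal T\widetilde\Phi_j-P_j)^{(i+1)}\|_2\le Cr$. Also, (A.7) applies to $\widetilde\Phi_j$, with $v$ a fixed cutoff equal to one on its support. So $[\mathcal T\widetilde\Phi_j-P_j]_r\le\epsilon/C_1$ for small $r$.

*Conclusion.* The remainder
$$\chi_2=\chi-\mathcal T(v\widetilde\Psi_*)-\sum_jb_j\mathcal T\widetilde\Phi_j$$
satisfies $[\chi_2]_r\le3\epsilon$ and $\operatorname{jet}_r\chi_2\le Cr^N$. By (A.7) and (A.10),
$$|\langle k,\chi\rangle|\le C(\|e\|_{(r)}+r^N)+S_r/2 .$$
Taking the supremum over $\chi$ completes the proof. ∎

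We next include the origin. Fix a smooth $G^+$ equal to $1$ near $\eta_+^0$ and to $0$ near $\eta_-^0$. Shrink $O$ so that the same holds near $\eta_\pm$ and $\bar\eta_\pm$, and take $r_0\le1/L$. Let $Q^+\in V_0$ interpolate $G^+$ at these four nodes. Then $J_{Q^+}=f(0)$. For $0<|x|\le r\le r_0$,
$$a_{Q^+}(x)=f(x)1\{x>0\}+O(r^N),\qquad \dot a_{Q^+}(x)=f'(x)1\{x>0\}+O(r^{N-1}),\tag{A.11}$$
and the same relations hold with bars. From (A.3) and the definition of $e$, for any $Q\in V$ and smooth $\chi$,
$$\langle\bar a_Q-a_Q,\chi'\rangle=\langle e_Q,\chi'\rangle-\langle k-\delta,\ J_Q\chi+\dot a_Q\star\chi\rangle .\tag{A.12}$$
If $\chi$ is supported in $[-r,r]$ and $Q$ lies in a bounded subset of $V$, then (A.4) gives
$$[\dot a_Q\star\chi]_r\le Cr^{1/2}[\chi]_r.\tag{A.13}$$

**Proposition 2.** *Let $S_r^*=\sup\{|\langle k-\delta,\chi\rangle|:\chi\in C^\infty(\mathbb T),\ [\chi]_r\le1\}$. For $\omega,\bar\omega\in O$ and small $r$,*
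$$S_r^*\le C(\|e\|_{(r)}+r^{\gamma+1/2}).$$

*Proof.* Since $f$ and $\bar f$ are densities, $\langle k-\delta,1\rangle=-\langle e_1,1\rangle$. By (A.9),
$$S_r^*\le C\Big(\|e\|_{(r)}+S_r+\sum_j|\langle k,\zeta_{j,r}\rangle|\Big).$$
Apply (A.12) with $Q=Q^+$ and $\chi=\zeta_{j,r}$. Its left side is $O(r^{\gamma+1/2})$, by (A.11), (A.8) and Taylor expansion of $\bar f-f$. With (A.13), this gives
$$|\langle k,\zeta_{j,r}\rangle|\le C\big(r^{\gamma+1/2}+\|e\|_{(r)}+r^{1/2}S_r^*\big).$$
Insert this bound and Proposition 1 above. For small $r$, the term $Cr^{1/2}S_r^*$ is absorbed on the left. ∎

### A.4. Location and size

Apply Lemma 3 to the final neighborhood $O$, obtaining $O'$, and enlarge $V$ accordingly.

**Proposition 3.** *For each $K\ge1$ there is $h_0>0$ with the following property. If $g\le h\le h_0$, $\omega\in O'$, $\bar\omega\in\mathcal F$ and $\mathcal N(e)\le K$, then*
$$|\bar\mu-\mu|\le CKh^{\gamma+1},\qquad |\bar\eta_\pm-\eta_\pm|\le CKg^\alpha .$$

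*Proof.* We have $\|e\|_{(1)}\le\|e\|_{(h)}\le Kh^\gamma$. Thus $\bar\omega\in O$ when $h_0$ is small.

*Location.* Fix a smooth $\iota$ on $\mathbb T$ with $\iota(x)=x$ on $[-2,2]$. Put $Z=f\star(\iota-\mu)$. Its derivatives are uniformly bounded, $Z(x)=x$ on $[-1,1]$, and
$$\bar\mu-\mu=\langle\bar f,\iota-\mu\rangle=\langle e_1,\iota-\mu\rangle+\langle k,Z\rangle .\tag{A.14}$$
Let $z_r(x)=r\zeta_1(x/r)$. This function equals $x$ near $0$ and satisfies $[z_r]_r\le Cr^{1/2}$. Let $r_i=2^ih$, and let $r_I$ be the largest of these numbers not exceeding $h^{\tau/(1+\tau)}$. Decompose
$$Z=z_h+\sum_{i=1}^I(z_{r_i}-z_{r_{i-1}})+(Z-z_{r_I}).$$

For the first term, use (A.12) with $Q=Q^+$ and $\chi=z_h$. The left side is $O(h^{\gamma+1})$ by (A.8) and (A.11). Proposition 2 and (A.13) yield
$$|\langle k,z_h\rangle|\le C\big(h^{\gamma+1}+h^{1/2}\|e\|^\circ_{(h)}+hS_h^*\big)\le CKh^{\gamma+1}.$$

Next let $r=r_i$ with $1\le i\le I$. The function $z_r-z_{r/2}$ vanishes near $0$, so its restriction $\chi$ to $[-r,0]$ is smooth on $\mathbb T$. Use (A.12) with this $\chi$ and $Q=Q^+$. By (A.11), both the left side and $\operatorname{jet}_r(\dot a_Q\star\chi)$ are $O(r^{N+1})$. By (A.13), $[\dot a_Q\star\chi]_r\le Cr$. So (A.10) and Proposition 1 give
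$$|\langle k,\chi\rangle|\le C\big(r^{1/2}\|e\|^\circ_{(r)}+rS_r+r^{N+1}\big)\le C\big(\mathcal N_r(e)+r^{N+1}\big).$$
The restriction to $[0,r]$ is treated identically with $Q=1-Q^+$. Since $\mathcal N_{r_i}(e)\le K2^{-i\tau}h^{\gamma+1}$, the middle terms contribute at most $C(Kh^{\gamma+1}+r_I^N)$ in total.

The last term vanishes near $0$ and has bounded $[\cdot]_{r_I}$ norm. By Proposition 1, it contributes at most $C(\|e\|_{(r_I)}+r_I^N)$. The same quantity bounds $\langle e_1,\iota-\mu\rangle$ in (A.14). Finally, the choices of $r_I$ and $N$ give
$$\|e\|_{(r_I)}\le Kh^{\gamma+1}h^\tau r_I^{-1-\tau}\le CKh^{\gamma+1},\qquad r_I^N\le h^{\gamma+1}.$$
This proves the first assertion.

*Size.* Choose $v_0\in C_c^\infty(0,1)$ with $\int v_0=1$ and $\int x^iv_0=0$ for $1\le i<\alpha$. Put $v(x)=v_0(x/g)$. Let $Q$ lie in a bounded subset of $V$ and satisfy $Q(\eta_+)=Q(\eta_-)=0$.

Then $J_Q=0$, so $[a_Q\star v]_g\le Cg$ by (A.3) and (A.4). Taylor expansion on $(0,g)$ gives
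$$g\bar f(0)Q(\bar\eta_+)+O(g^{\alpha+1})=\langle\bar a_Q-a_Q,v\rangle=\langle e_Q,v\rangle+\langle k-\delta,a_Q\star v\rangle .$$
Consequently, by Proposition 2,
$$|Q(\bar\eta_+)|\le C\big(g^\alpha+g^{-1/2}\|e\|^\circ_{(g)}+S_g^*\big)\le CKg^\alpha.\tag{A.15}$$
Take for $Q$ the interpolant of $(\vartheta-\eta_+)G^+(\vartheta)$ at the nodes $\eta_\pm,\bar\eta_\pm$. Then $Q(\bar\eta_+)=\bar\eta_+-\eta_+$. The other side of the jump is symmetric. ∎

### A.5. Proof of Theorem 2

*The preliminary filter.* The quantity $|J_{Q_0}|$ is bounded away from zero on $\mathcal F$. By (A.2), choose $t_0\ge1$ such that $|\widehat{\dot a}_{Q_0}(t)|\le|J_{Q_0}|/2$ for $|t|>t_0$ and all $\omega$. Then $|\psi_{Q_0}(t)|\asymp|t|^{-\beta-1}$ for $|t|>t_0$.

In particular, $|\psi_{Q_0}(t_n)|\ge n^{-1/4}/C$. Since $\operatorname{Var}\psi^{(1)}_{Q_0}(t)\le C/n$, we have $|\beta_n-\beta|\le C/\log n$ with probability tending to one uniformly. On that event, $g$, $h$ and $T$ are within constant factors of their values at $\beta$.

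For any fixed $C'$,
$$\mathrm E\sum_{t\in\Gamma,\ t_0<|t|\le C'n^{1/(\alpha+2\beta+2)}}\Big|\frac{\psi^{(1)}_{Q_0}(t)}{\psi_{Q_0}(t)}-1\Big|^2\le Cn^{(2\beta+3)/(\alpha+2\beta+2)-1}\to0,$$
because $\alpha>1$. For any finite list of periods, we may therefore also assume that these sums are at most $1/4$. Call the resulting event $\Omega_n$. It depends only on the first half of the sample. On it, $|\Lambda(t)|\le C(1+|t|)^\beta$ for $t\in\Gamma$.

Define $\widehat\rho(t)=\Lambda(t)e^{its}\varphi(t)$ for $|t|\le T$, and $\widehat\rho(t)=1/J_{Q_0}$ for $|t|>T$. For $t_0<|t|\le T$,
$$\widehat\rho(t)=\frac{\psi_{Q_0}(t)/\psi^{(1)}_{Q_0}(t)}{J_{Q_0}+\widehat{\dot a}_{Q_0}(t)} .$$
On $\Omega_n$, the sequence $\widehat\rho$ is bounded away from zero, and $\widehat\rho-1/J_{Q_0}$ is bounded in $\ell^2(\Gamma)$. Hence $\rho$ and its convolution inverse $\rho^{-1}$ have $\mathcal A$ norms at most a constant $M_0$. This constant is the same for all $\ell\in[8,9]$.

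Apply A.3 and A.4 with $M=M_0^2$ at every $\omega^0\in\mathcal F$. Finitely many of the neighborhoods $O'$ cover $\mathcal F$. Their pairs $(\ell,V)$ form the list used in Section 2.3.

*The sampling error.* Condition on the first half of the sample, assume $\Omega_n$, and put $\xi_Q=B_Q-\rho*a_Q$. For $g\le r\le1$, truncation at $T$ gives
$$\|\mathrm E\xi\|_{(r)}\le C(rT)^{-q}\le Cn^{-1},$$
by the choice of $q$. Write $\xi^c=\xi-\mathrm E\xi$.

The statistic $\langle B_Q,v\rangle$ is an average of terms $Q^\sharp(Y_i)w(W_i)$, where $w(x)=\ell^{-1}\sum_{t\in\Gamma}\Lambda(t)\widehat v(-t)e^{itx}$. The density of $W$ modulo $\ell$ is at most $L$. Thus
$$\mathrm E|\langle\xi^c_Q,v\rangle|^2\le Cn^{-1}\|v\|_{H^\beta}^2.\tag{A.16}$$
Summing over the Fourier basis gives
$$\mathrm E\|\xi^c\|_{(r)}^2\le \frac Cn\sum_{t\in\Gamma}\frac{(1+|t|)^{2\beta}}{(1+r|t|)^{2q}}\le Cn^{-1}r^{-2\beta-1}.$$

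For the local seminorm, take $\zeta\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. Put $v_j(x)=r^{-1/2}\zeta(x/r)e^{i\pi jx/(2r)}$ for $j\in\mathbb Z$. Fourier expansion on $[-2r,2r]$ writes any $v$ supported in $[-r,r]$ as $\sum_jb_jv_j$, with $\sum_j(1+|j|)^{2q}|b_j|^2\le C|v|_r^2$. Also $\|v_j\|_{H^\beta}\le C\{(1+|j|)/r\}^\beta$. The Cauchy–Schwarz inequality and (A.16) give
$$\mathrm E(\|\xi^c\|^\circ_{(r)})^2\le Cn^{-1}r^{-2\beta}.$$

Therefore $\mathrm E\mathcal N_r(\xi)\le Cn^{-1/2}r^{1/2-\beta}$. This is of order $g^{\alpha+1}$ at $r=g$, and of order $h^{\gamma+1}$ at $r=h$. Since $\tau<\beta_0-1/2$, the dyadic sum converges, and
$$\mathrm E\mathcal N(\xi)\le C.\tag{A.17}$$

*The minimizer.* For $\lambda=c\delta+\kappa$, we have $\|\lambda*\xi\|_{(r)}\le\|\lambda\|_{\mathcal A}\|\xi\|_{(r)}$. By (A.4), $\|\kappa*\xi\|^\circ_{(r)}\le2r^{1/2}\|\kappa\|_2\|\xi\|_{(r)}$. Hence
$$\mathcal N(\lambda*\xi)\le C\|\lambda\|_{\mathcal A}\mathcal N(\xi).$$

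The choice $\bar\omega=\omega$, $\lambda=\rho^{-1}$ is feasible, and its residual is $-\rho^{-1}*\xi$. By (A.17), the attained criterion is $O_P(1)$. Now take $\bar\omega=\omega_n$ with its fitted filters, and put $k=\lambda*\rho$. Then $\|k\|_{\mathcal A}\le M$ and
$$e=\bar a-k*a=(\bar a-\lambda*B)+\lambda*\xi .$$
Thus $\mathcal N(e)=O_P(1)$ for every pair in the list.

Apply Proposition 3 for a pair whose neighborhood $O'$ contains $\omega$. It gives $\mu(\omega_n)-\mu(\omega)=O_P(h^{\gamma+1})$. Since $b'$ is Lipschitz on $\Theta$, it also gives $\widehat d_n-d=O_P(g^\alpha)$. The sample mean of the $W_i$ has error $O_P(n^{-1/2})$, which is of smaller order than $h^{\gamma+1}$. Now (2.1) completes the proof. All the bounds are uniform. ∎

### A.6. Proof of the Corollary

The proof of Theorem 2 uses three properties of $\mathcal V$. It is a space of smooth functions, containing the constants and dense in every $C^j(\Theta)$. Each $Q^\sharp(Y)$ has bounded conditional second moment. Finally, $Q_0'>0$. Only finitely many members of $\mathcal V$ enter the estimator.

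For (b), let $\mathcal V$ be the polynomials in the success probability, and let $Q_0$ be that probability. A polynomial has an unbiased estimator as soon as the number of trials reaches its degree. This proves (b).

For (a), let $\mathcal V$ be the polynomials in $\vartheta$, and let $Q_0^\sharp(y)=y$. Take each $V$ to consist of all polynomials up to some degree, at least four. Use the powers of $Y$ in the criterion, and minimize over a candidate variance $\bar\sigma^2\in[1/L,L]$ as well. Under the true variance $\sigma^2$, the conditional means of these powers form a basis of $V$, with uniformly bounded changes of basis.

The only change in the analysis is that now
$$\bar a_Q=\bar f\,Q^\Delta(\bar\eta),\qquad Q^\Delta=\sum_i\frac{(\Delta/2)^i}{i!}Q^{(2i)},\qquad \Delta=\bar\sigma^2-\sigma^2 .$$

In the proof of Lemma 3, integrate the limiting identity over $\mathbb T$. The case $Q=1$ gives $\widehat k(0)=1$, so $\int\bar fQ^\Delta(\bar\eta)=\int f^0Q(\eta^0)$ for every polynomial $Q$. If $\Delta>0$, a bounded variable would have the moments of another bounded variable plus an independent nondegenerate normal one. This is impossible. If $\Delta<0$, replace $Q$ by $Q^{-\Delta}$ and exchange the two models. So Lemma 3 holds with the additional conclusion that $|\Delta|$ is as small as we wish.

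If $Q$ vanishes to order $N$ at a point within $Cr$ of $\vartheta$, then $|Q^\Delta(\vartheta)|\le C(r^N+|\Delta|^{N/2})$. The first bound in (A.7) and the expansion of $\bar a_{Q^+}$ in (A.11) therefore hold with $r^N+|\Delta|^{N/2}$ in place of $r^N$. Propositions 1 and 2 acquire an extra term $C|\Delta|^{N/2}$, and (A.15) becomes
$$|Q^\Delta(\bar\eta_+)|\le C(Kg^\alpha+|\Delta|^{N/2}).$$

Write $x=\bar\eta_+-\eta_+$ and $J=\eta_+-\eta_-$. Apply the last bound to $(\vartheta-\eta_+)(\vartheta-\eta_-)$ and to its square. The two values of $Q^\Delta(\bar\eta_+)$ are
$$Jx+\Delta+x^2\qquad\text{and}\qquad J^2\Delta+O(x^2+\Delta^2).$$
Both $x$ and $\Delta$ can be made small by Lemma 3. Absorbing the higher powers gives $|x|+|\Delta|\le CKg^\alpha$. The left limit is treated in the same way.

Each of the $O(\log n)$ terms in the location bound acquires at most $C|\Delta|^{N/2}$. For fixed $K$ this is $O(h^{\gamma+2})$, since $N\ge2\gamma+4$. Their sum is negligible. ∎

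### A.7. Proofs of Theorems 3 and 4

The error with $\varphi(t)=(1+t^2)^{-\beta/2}$ has density $f_U(w)$ proportional to $|w|^{(\beta-1)/2}K_{(\beta-1)/2}(|w|)$, where $K$ here denotes the modified Bessel function. Put $\varpi(w)=(1+|w|)^{\beta/2-1}e^{-|w|}$. The standard asymptotics of this function give $f_U\ge\varpi/C$ everywhere, and $|f_U^{(j)}|\le C_j\varpi$ on $|w|\ge1$.

In this section $q$ is any integer greater than $\beta+2$. Let $u$ be supported in $[1/2-r,1/2+r]$, with $r\le1/8$, and have vanishing moments of orders below $q$. Then
$$\int\frac{(u*f_U)^2}{\varpi}\le C\|u\|_1^2\,r^{2\beta-1}.\tag{A.18}$$
On $|w|\le2$, this follows from Plancherel's identity and $|\widehat u(t)|\le\|u\|_1\min(1,|rt|^q)$. On $|w|>2$, Taylor's formula gives $|u*f_U|\le C\|u\|_1r^q\varpi$, which suffices.

Choose a smooth base model with $s=1/2$ and $f_X$ equal to a constant $f_*$ on $[1/4,3/4]$. Let $\theta$ equal $\vartheta_-$ on $[1/4,1/2)$ and $\vartheta_+$ on $[1/2,3/4]$, where these are distinct interior points of $\Theta$. Let $\theta$ be nonconstant on $[3/4,1]$.

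All perturbations below lie in a fixed class $\mathcal F$ and occur near $1/2$. The joint density of $(W,Y)$ is therefore always at least
$$\varpi(w)\{p_{\vartheta_-}(y)+p_{\vartheta_+}(y)\}/C .$$
By Le Cam's two-point method (Tsybakov, 2009, Chapter 2), it suffices to find suitably separated pairs with $\chi^2$ divergence at most $Cc^2/n$, for arbitrarily small $c$. Let $h$ and $g$ be as in Section 2.3, with $\beta_n=\beta$.

*Location.* Put $\epsilon=ch^{\gamma+1}$ and $u_0=f_*1_{[1/2,1/2+\epsilon]}$. Choose smooth $u_\pm$ supported in $1/2\pm[h/2,h]$, with the same moments of orders below $q$ as $u_0$, and with $|u_\pm^{(j)}|\le C_j\epsilon h^{-1-j}$. They are obtained by rescaling fixed functions biorthogonal to the monomials.

Move the jump to $1/2+\epsilon$, and replace $f_X$ by $f_X+u_+-u_-$. This is a density, and its $C^\gamma$ norm changes by at most $Cc$. The joint density changes by
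$$p_{\vartheta_+}(y)\,\{(u_+-u_0)*f_U\}(w)+p_{\vartheta_-}(y)\,\{(u_0-u_-)*f_U\}(w).$$
By (A.18), the $\chi^2$ divergence is at most $C\epsilon^2h^{2\beta-1}=Cc^2/n$.

*Size.* We need $v\in C^\infty[0,1]$, vanishing near $1$, with $v(0)\ne0$ and
$$\int_0^1x^iv(x)^j\,dx=0\qquad(0\le i<q,\ \ j<q\text{ odd}).\tag{A.19}$$
Take a narrow smooth bump that is positive on an open interval. Apply to it the operator $\prod_{i=0}^{q-1}(I-\mathsf S^{2^i})$. Here $\mathsf S$ is a translation chosen so that the $2^q$ copies are disjoint and lie inside $(0,1)$. The result $v_*$ satisfies (A.19), because odd powers preserve the signs of the copies.

The functions $x^iv_*^{j-1}$ are linearly independent. Indeed, in a linear relation, the first nonzero polynomial coefficient would vanish to infinite order at the edge of a bump. So the derivative at $v_*$ of the map in (A.19) is onto, even for directions in $C_c^\infty(0,1)$. Perturb $v_*$ slightly near $0$. The implicit function theorem restores (A.19) by a correction in $C_c^\infty(0,1)$, and this gives $v$.

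Compare the two models with $\theta(x)=\vartheta_+\pm cg^\alpha v((x-1/2)/g)$ on $[1/2,1/2+g]$. Their jump sizes differ by a quantity of order $cg^\alpha$. Expand $p_\vartheta(y)$ about $\vartheta_+$ through order $q-1$.

The even terms cancel. By (A.18) and (A.19), each odd term contributes at most $Cc^2g^{2\alpha+2\beta+1}=Cc^2/n$ to the $\chi^2$ bound. The remainder contributes at most $Cc^2g^{2\alpha q}\le Cc^2/n$. The integrals over $y$ are finite because $p_{\vartheta_+}$ has exponential moments near zero. This proves Theorem 3. ∎

*Proof of Theorem 4(ii).* Construct $u_0$ and $u_+$ as above, with $g$ in place of $h$ and $\epsilon=cg^{\alpha+1}$. Keep $f_X$ fixed, move the jump by $\epsilon$, and add $d\,u_+/f_*$ to the success probability. The added function has $C^\alpha$ norm at most $Cc$. The joint density changes by $\pm d\,(u_+-u_0)*f_U$, and (A.18) again gives the bound $Cc^2/n$.

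*Proof of Theorem 4(i).* Let $X_0$ have a smooth density that is positive exactly on $(0.1,0.9)$ and constant on $[0.3,0.7]$. Let $\Pr(Y=1\mid X_0)$ equal $m_-$ for $X_0<1/2$ and $m_+$ otherwise, where $m_-\ne m_+$ lie in $b'(\Theta)$.

Take mean zero variables $R_1$ and $R_2$ as follows. The variable $R_1$ has an atom of mass $2/3$ at $0.01$, and $R_2$ has an atom of mass $3/4$ at $-0.01$. The rest of each distribution has a smooth density that is positive exactly on $(-0.1,0.1)$. Let $U_0$ be the error of Theorem 3, and let $(X_0,Y)$, $R_1$, $R_2$ and $U_0$ be independent. For $i=1,2$, put
$$X=X_0+R_i,\qquad U=U_0+R_{3-i}.$$

Both models give the same pair $(W,Y)$, and in both $U$ is independent of $(X,Y)$. The characteristic functions of $R_1$ and $R_2$ have modulus at least $1/3$, so both errors lie in $\mathcal E_\beta$ for large $L$. The density of $X$ is smooth and positive exactly on $(0,1)$. Because the density of $X_0$ is constant on $[0.3,0.7]$,
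$$\Pr(Y=1\mid X=x)=m_-+(m_+-m_-)\Pr(R_i\le x-1/2).$$
Both models therefore belong to a large enough $\mathcal F$. Their jumps are at $0.51$ and $0.49$, with sizes $\tfrac23(m_+-m_-)$ and $\tfrac34(m_+-m_-)$. ∎
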